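# Two Samples at a Time: HJ-Prox Splitting Without Exponential Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** HJ-Prox estimates a proximal operator from function values by a softmax average of Gaussian samples. Existing guarantees for splitting algorithms built on it either assume exact integrals or, at a fixed step size $t$, require more than $\exp(2tL^2/\delta)$ samples per step. Here $L$ is a Lipschitz constant and the temperature $\delta$ tends to zero. We remove this exponential. Our estimator draws batches of any fixed size $N\ge2$. It recenters with probability equal to the reciprocal of the effective sample size, and otherwise stops. For every proper, lower semicontinuous convex function on $\mathbb R^n$ with a known interior point of its domain, the output satisfies the proximal inequality in expectation, up to a telescoping term and an error $nt\delta$. Consequently, proximal gradient, Douglas–Rachford, Davis–Yin and primal–dual hybrid gradient methods converge almost surely with their usual step sizes and $O(1/k)$ ergodic rates, provided a primal–dual solution exists and the temperatures are summable. For Lipschitz functions, a call started at the query point uses $\widetilde O(1+(tL^2/\delta+n)/\log N)$ batches on average. The term $tL^2/(\delta\log N)$ is necessary for Gaussian recentering schemes with the same temperature budget and guarantee.

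**Keywords:** Proximal operators, splitting, zeroth-order optimization, importance sampling, effective sample size, Gaussian isoperimetry

## 1. Introduction

Splitting algorithms solve composite convex problems through the proximal operators of the individual terms. Di, Chi and Wu Fung [1] proposed running them from function values by replacing each proximal operator with HJ-Prox [3], a ratio of Gaussian integrals. Their analysis treats these integrals as exact and leaves the finite-sample problem open. Their follow-up [2] accounts for sampling, but at a fixed step size its sample requirement grows exponentially with the iteration count.

We show that batches of two samples suffice, at polynomial total cost. The main observation is that a sampled proximal step need not be close to the exact one. Convergence proofs for splitting use a variational inequality satisfied by the proximal point. With a suitable randomized stopping rule, self-normalized importance sampling satisfies that inequality at every batch size, up to a term that telescopes across iterations and an error that does not depend on the function.

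The outer algorithms and their step sizes are therefore unchanged. We cover proximal gradient descent (PGD), Douglas–Rachford splitting (DRS), Davis–Yin splitting (DYS) and the primal–dual hybrid gradient method (PDHG). Convergence requires no Lipschitz assumption on the nonsmooth terms, and hard constraints are allowed when an interior point is known. For two $L$-Lipschitz terms with a minimizer of norm at most $R$, DRS reaches expected error $\varepsilon$ in $O(LR/\varepsilon)$ iterations. With any fixed probability below one, it uses $\widetilde O(nL^2R^2/\varepsilon^2)$ function values.

## 2. Background

We consider
$$
\min_{x\in\mathbb R^n}\;F(x)=f(x)+g(Ax)+h(x), \tag{1}
$$
where $A\in\mathbb R^{d\times n}$, the functions $f,g$ are proper, lower semicontinuous (LSC) and convex, and $h$ is convex with $\beta$-Lipschitz gradient. We access $f$ and $g$ through their values, which may be $+\infty$, and $h$ through its gradient. Norms are Euclidean. The letter $C$ denotes an absolute constant that may change from line to line.

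Fix $z\in\mathbb R^n$ and $t>0$. For $u\in\operatorname{dom}f$, put
$$
\Gamma_u(x)=t\big(f(x)-f(u)\big)+\langle x-z,\,x-u\rangle. \tag{2}
$$
Then $x=\operatorname{prox}_{tf}(z)$ exactly when $\Gamma_u(x)\le0$ for all such $u$. We call this the *proximal inequality*.

### 2.1 HJ-Prox and Its Sampling Cost

The HJ-Prox of Osher, Heaton and Wu Fung [3] is
$$
\operatorname{prox}^\delta_{tf}(z)=\frac{\mathbb E[Ye^{-f(Y)/\delta}]}{\mathbb E[e^{-f(Y)/\delta}]},\qquad Y\sim\mathcal N(z,t\delta I).
$$
In [1], its distance to the proximal point is treated as a summable error, under the condition $\sum_k\sqrt{\delta_k}<\infty$. In [2], the same approach is applied to sample averages for $L$-Lipschitz functions, using more than $\exp(2tL^2/\delta_k)$ samples. With vanishing step sizes, [2] obtains subexponential growth for PGD and the proximal point method. Naldi et al. [4] obtain polynomial batch growth for the proximal point method by fixing the temperature, which replaces the objective with a smoothed one. Exponential costs are typical of importance sampling from a fixed proposal [5].

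Our construction uses several earlier ideas. Recentering a proposal is standard in adaptive importance sampling [6], and [7] studies importance sampling with Laplace's principle for optimization. Integration by parts for normalized weights appears in doubly reparameterized gradient estimators [8]. Our identity (8) is a finite-sample counterpart of the integration by parts in [1, Appendix A]. Letting a warm start telescope across inexact proximal steps is the idea of Lan's gradient sliding [9]. Its zeroth-order version [10] uses finite differences and inner loop lengths set from Lipschitz constants. Treating constraints by bisection along rays is also known; see [11].

To our knowledge, the stopping rule below and its uniform guarantee are new.

## 3. Recentered HJ-Prox-based Operator Splitting

Throughout, $N\ge2$ and a point $c_0\in\operatorname{int}\operatorname{dom}f$ is given. This point is used only when a whole batch is infeasible, so it plays no role for finite-valued $f$. Let
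$$
\gamma(y)=\inf\{\lambda>0:\ c_0+(y-c_0)/\lambda\in\operatorname{dom}f\}
$$
be the gauge of the domain. Let $a_j=a/(j\log^2(j+1))$, with $a$ chosen so that $\sum_{j\ge1}a_j=1$.

> **Recentered HJ-Prox:** $(x,m^+)=\mathcal R^\delta_{tf}(z;m)$.
>
> The inputs are a query point $z$, an initial center $m$ and a temperature budget $\delta>0$. For $j=1,2,\dots$:
>
> 1. Set $\sigma_j^2=t\delta a_j$ and draw $Y_1,\dots,Y_N$ independently from $\mathcal N(m,\sigma_j^2I)$.
> 2. Form weights that sum to one,
> $$w_i\propto\exp\!\big(-[\,tf(Y_i)+\langle m-z,Y_i\rangle\,]/\sigma_j^2\big).$$
> If every $f(Y_i)$ is infinite, put all the weight on the sample of smallest gauge.
> 3. Set $G_i=w_i(1-w_i)$ and $G=\sum_iG_i=1-\sum_iw_i^2$.
> 4. With probability $G$, **stop** and return $x=\sum_iG_iY_i/G$ and $m^+=m$. Otherwise **recenter** by setting $m\leftarrow\sum_iw_i^2Y_i/\sum_iw_i^2$.

The $w_i$ are the importance weights for HJ-Prox at temperature $\delta a_j$ when the proposal is centered at $m$. The recentering probability $\sum_iw_i^2$ is the reciprocal of the effective sample size. As $N\to\infty$, the routine stops at the first batch with probability tending to one, and its output tends in probability to $\operatorname{prox}^{\delta a_1}_{tf}(z)$.

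We write $\tau$ for the number of batches. A batch costs $N$ evaluations. When all its samples are infeasible, bisection finds the one of smallest gauge, with logarithmic expected overhead (Lemma 9). All proofs are in the appendices.

**Theorem 1 (Finite-Sample Proximal Inequality).** *Let $f$ be proper, LSC and convex, with $c_0\in\operatorname{int}\operatorname{dom}f$. For every $N\ge2$, $t,\delta>0$ and $z,m\in\mathbb R^n$, the routine stops almost surely and returns $x\in\operatorname{dom}f$. For all $u\in\operatorname{dom}f$,*
$$
\mathbb E\,\Gamma_u(x)\le\tfrac12\|m-u\|^2-\tfrac12\mathbb E\|m^+-u\|^2+nt\delta. \tag{3}
$$
*Moreover, $\mathbb E\|x-m^+\|^2\le Nnt\delta$.*

Here and in Theorem 2, $m$ is the initial center. If each call starts from the center returned by the previous one, the first two terms on the right of (3) telescope. The remaining error depends on neither $f$ nor $N$. The difficulty of $f$ affects only the running time.

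**Theorem 2 (Number of Batches).** *In the setting of Theorem 1, let the closed ball $B(c,r)$, $r>0$, lie in $\operatorname{int}\operatorname{dom}f$. Put $H(y)=tf(y)+\frac12\|y-z\|^2$ and $D=\max_{B(c,r)}H-\min H$. Then*
$$
\mathbb E\tau\le CM\log^2(1+M),\qquad
M=1+\frac{\big(\|m-c\|^2+D+(n+\log N)t\delta\big)^2}{r^2\,t\delta\,\log N}.
$$
*If $f$ is $L$-Lipschitz on $\mathbb R^n$, the same bound holds with*
$$
M=1+\frac1{\log N}\Big(\frac{tL^2}{\delta}+\frac{\|m-z\|^2}{t\delta}+n\Big). \tag{4}
$$

Thus the quantity $tL^2/\delta$, which is the exponent of the sample size in [2], enters our cost almost linearly.

This dependence is sharp within a natural class. A *recentering scheme with budget $\delta$* starts from $m_1=z$. In batch $j$ it chooses a temperature $\delta_j$ based on the past, subject to $\sum_j\delta_j\le\delta$, and draws $N$ independent samples from $\mathcal N(m_j,t\delta_jI)$. The next center, or both outputs if it stops, must lie in the convex hull of $m_j$ and these samples. The weights and the stopping rule are otherwise arbitrary.

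**Theorem 3 (Batches Versus Batch Size).** *Suppose a recentering scheme with budget $\delta$ stops almost surely and satisfies (3) for $f(y)=Ly_1$ and all $u$, even with an arbitrary finite constant in place of $nt\delta$. Then*
$$
\mathbb E\tau\ \ge\ \frac{tL^2}{8\delta\log(N+1)}.
$$

For $m=z$ and $tL^2/\delta\ge n$, Theorems 2 and 3 agree up to a squared logarithm at every batch size. A single batch must be exponentially large, while batches of size two need only $\widetilde O(tL^2/\delta)$ evaluations in total.

We treat the four splitting algorithms together through Yan's three-operator scheme [12]. Choose $t,s>0$ with
$$
t\beta<2,\qquad ts\|A\|^2\le1,
$$
and put $Q=s^{-1}I-tAA^\top\succeq0$. From arbitrary $z_0,p_0,m_0,m_0'$, iterate
$$
\begin{aligned}
(x_k,m_{k+1})&=\mathcal R^{\delta_k}_{tf}(z_k;m_k),\\
v_k&=Qp_k+A\big(2x_k-z_k-t\nabla h(x_k)\big),\\
(y_k,m'_{k+1})&=\mathcal R^{\delta_k}_{s^{-1}g}(v_k;m'_k),\\
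p_{k+1}&=s(v_k-y_k),\\
z_{k+1}&=x_k-t\nabla h(x_k)-tA^\top p_{k+1}.
\end{aligned}\tag{5}
$$
The special cases are as follows.

- **PGD:** omit $g$ and its variables, so that $z_{k+1}=x_k-t\nabla h(x_k)$.
- **DYS:** take $A=I$ and $s=1/t$, so that $z_{k+1}=z_k+y_k-x_k$.
- **DRS:** take $h=0$ in DYS.
- **PDHG:** take $h=0$. Then $v_k=p_k/s+A(2x_k-x_{k-1})$ for $k\ge1$, as in [13]. Only values of $g$ are needed, not values of its conjugate.

Our PDHG includes the usual extrapolation, which the iteration displayed in [1, 2] omits. It cannot be omitted in general: for $f=g^*=0$ and $A=1$, that iteration is conjugate to a rotation.

Call $(u,q)$ a *primal–dual solution* if $q\in\partial g(Au)$ and $-\nabla h(u)-A^\top q\in\partial f(u)$. Given such a pair, put $\zeta=u-t\nabla h(u)-tA^\top q$ and define
$$
\Delta(x,y)=f(x)+g(y)+h(x)+\langle q,Ax-y\rangle-F(u)\ \ge0,
$$
$$
V_k=\frac{\|z_k-\zeta\|^2+\|m_k-u\|^2}{2t}+\frac12\|p_k-q\|_Q^2+\frac s2\|m'_k-Au\|^2,
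$$
where $\|p\|_Q^2=\langle p,Qp\rangle$.

**Theorem 4 (Recentered PGD, DRS, DYS and PDHG).** *In problem (1), suppose that an interior point of each of $\operatorname{dom}f$ and $\operatorname{dom}g$ is given and that a primal–dual solution exists. Run (5) with any fixed $N\ge2$, and let $\theta=\sqrt{t\beta/2}<1$.*

*(i) Let $\bar x_K,\bar y_K$ be the averages of $x_k,y_k$ over $0\le k<K$, and let $\mathcal E_K=V_0+(n+d)\sum_{k<K}\delta_k$. Then*
$$
\mathbb E\,\Delta(\bar x_K,\bar y_K)\le\frac{\mathcal E_K}{(1-\theta)K},\qquad
\mathbb E\|A\bar x_K-\bar y_K\|\le\frac{\sqrt{8\mathcal E_K/s}}{K}.
$$

*(ii) If $\sum_k\delta_k<\infty$, then almost surely $x_k$ converges to a minimizer of $F$ and the inputs of all calls remain bounded.*

Under (ii), the bound of Theorem 2 for iteration $k$ is almost surely $O(\delta_k^{-1}\log^2\delta_k^{-1})$. For example, $\delta_k=(k+1)^{-1.01}$ gives almost linear growth. In the Lipschitz case we can make the total cost explicit.

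**Corollary 5 (Total Cost of DRS).** *Let $f,g$ be convex and $L$-Lipschitz on $\mathbb R^n$, and let $F=f+g$ have a minimizer of norm at most $R$. Run $K$ iterations of recentered DRS from the origin with $N=2$, $t=R/L$ and $\delta_k=LR/(nK)$. Then*
$$
\mathbb E F(\bar x_K)-\min F\le\frac{18LR}{K}.
$$
*For $\alpha\in(0,1)$, with probability at least $1-\alpha$ the run uses at most $C\alpha^{-2}nK^2\log^2(2nK/\alpha)$ function values.*

The iteration count has the same order as for exact DRS. Up to logarithms, the evaluation count is that of two-point gradient estimators [14].

Inequality (3) also allows varying step sizes, and hence acceleration as in [15].

**Theorem 6 (Accelerated Recentered PGD).** *Let $F=f+h$, with $f$ as in Theorem 1 and $h$ as in (1), where $\beta>0$. Let $u$ minimize $F$. Put $\lambda_k=2/(k+2)$ and $t_k=1/(\beta\lambda_k)$. From $\hat x_0=x_0=m_0$, iterate*
$$
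\begin{aligned}
b_k&=(1-\lambda_k)\hat x_k+\lambda_kx_k,\\
(x_{k+1},m_{k+1})&=\mathcal R^{\delta_k}_{t_kf}\big(x_k-t_k\nabla h(b_k);m_k\big),\\
\hat x_{k+1}&=(1-\lambda_k)\hat x_k+\lambda_kx_{k+1}.
\end{aligned}
$$
*Then, for $K\ge1$,*
$$
\mathbb EF(\hat x_K)-F(u)\le\frac{4\beta}{(K+1)^2}\Big(\|x_0-u\|^2+n\sum_{k<K}t_k\delta_k\Big).
$$

## 4. Limitations and Future Work

Our results concern the recentered estimator with exact function values. They do not establish convergence of the original single-batch estimator with fixed $N$, and we report no experiments. Although our batch size is fixed, the number of batches grows as $\delta$ decreases.

Theorem 3 applies only to recentering schemes. Cutting-plane methods can compute a proximal point with $\widetilde O(n^2)$ evaluations [16], which is cheaper than our routine in Corollary 5 once $K\gg n$. Domains with empty interior, noisy evaluations and nonconvex terms are not covered.

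## 5. Conclusion

HJ-Prox splitting does not need exponentially many samples. Stopping or recentering according to the effective sample size gives a proximal inequality at every batch size. Under the assumptions of Theorem 4, this inequality preserves the step sizes, convergence and ergodic rates of the four splitting algorithms, with a number of batches per step that is nearly linear in the inverse temperature.

## Appendix A. Proof of the Finite-Sample Proximal Inequality

Let $H,c,r,D$ be as in Theorem 2. Put $\pi=\operatorname{prox}_{tf}(z)$ and $\kappa=n+\log N$. The function $H$ is 1-strongly convex with minimizer $\pi$, and $(z-\pi)/t\in\partial f(\pi)$. Hence
$$
r^2\le2D,\qquad\|c-\pi\|^2\le2D,\qquad\Gamma_\pi(x)\ge\|x-\pi\|^2 .
$$
Each $\Gamma_u$ is convex and bounded below.

We first study one batch $Y_i=m+\sigma\xi_i$, with independent standard Gaussian vectors $\xi_i$. Gaussian concentration and a union bound show that $Z=\max_i\|\xi_i\|$ satisfies $\|Z\|_{L^8}\le C\sqrt\kappa$. Let $\bar G=\mathbb EG$ be the stopping probability, and let $\nabla_i$ denote the gradient in $Y_i$.

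The first lemma says that a batch that is unlikely to stop must have rapidly varying weights.

**Lemma 7 (Isoperimetry of the Weights).** *If $f$ is convex and Lipschitz, then for an absolute constant $c_1>0$,*
$$
\sigma\,\mathbb E\sum_i\|\nabla_iw_i\|\ge c_1\sqrt{\log N}\,(1-12\bar G).
$$

*Proof.* We use the Gaussian isoperimetric inequality in coarea form [17]. For locally Lipschitz $w:\mathbb R^n\to[0,1]$ and standard Gaussian $\xi$,
$$
\mathbb E\|\nabla w(\xi)\|\ge\int_0^1\mathcal I\big(\mathbb P(w(\xi)>\lambda)\big)\,d\lambda .
$$
The Gaussian isoperimetric profile $\mathcal I$ satisfies $\mathcal I(p)\ge c_2\,p(1-p)\sqrt{\log(e/p)}$ for an absolute $c_2>0$. It follows that
$$
\mathcal I(p)\ge c_2\sqrt{\tfrac12\log N}\,\Big(p-\frac{N+1}3p^2\Big),\qquad 0\le p\le1.
$$
Indeed, the right side is nonpositive if $p\ge3/(N+1)$. Otherwise $1-p\ge1-(N+1)p/3$ and $\log(e/p)\ge\frac12\log N$.

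For $\lambda\in[\frac12,\frac34]$, let $P_\lambda=\mathbb P(w_1>\lambda\mid Y_2,\dots,Y_N)$. At most one weight exceeds $\lambda$, and $G\ge1-\max_iw_i$. By Markov's inequality,
$$
N\,\mathbb EP_\lambda=\mathbb P(\max_iw_i>\lambda)\ge1-4\bar G.
$$
If $w_1>\frac12$, then $Y_1$ has strictly the largest unnormalized weight. Thus $\mathbb EP_\lambda^2$ is at most the probability that $Y_1$ and an independent copy of it both strictly outweigh each of $Y_2,\dots,Y_N$. Exchangeability of these $N+1$ samples gives $\mathbb EP_\lambda^2\le2/(N(N+1))$. Therefore
$$
N\,\mathbb E\,\mathcal I(P_\lambda)\ge c_2\sqrt{\tfrac12\log N}\,\big(\tfrac13-4\bar G\big).
$$
Apply the isoperimetric inequality to $w_1$ as a function of $\xi_1$, keep only $\lambda\in[\frac12,\frac34]$, and use symmetry in $i$. ∎

**Lemma 8 (One Batch).** *Let $f$ be as in Theorem 1. Let $\tilde m$ be the center after one batch, with $\tilde m=m$ if the routine stops. For $u\in\operatorname{dom}f$,*
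$$
\tfrac12\mathbb E\|\tilde m-u\|^2+\mathbb E\big[\mathbf 1_{\rm stop}\Gamma_u(x)\big]\le\tfrac12\|m-u\|^2+n\sigma^2, \tag{6}
$$
$$
\tfrac12\mathbb E\|\tilde m-c\|^2+c_1r\sigma\sqrt{\log N}\,(1-12\bar G)\le\tfrac12\|m-c\|^2+2D\bar G+C\kappa\sigma^2. \tag{7}
$$

*Proof.* **Lipschitz $f$.** Almost everywhere,
$$
\sigma^2\nabla_iw_i=-G_i\big(t\nabla f(Y_i)+m-z\big)=-G_i\big(\nabla H(Y_i)-(Y_i-m)\big).
$$
In particular $w_i$ is Lipschitz in $Y_i$. Gaussian integration by parts for the vector field $w_i(Y_i-u)$ gives
$$
\mathbb E\,w_i\langle Y_i-m,Y_i-u\rangle=n\sigma^2\,\mathbb Ew_i+\sigma^2\,\mathbb E\langle\nabla_iw_i,Y_i-u\rangle .
$$
Substitute the gradient, use $w_i-G_i=w_i^2$, and sum over $i$:
$$
\mathbb E\sum_iw_i^2\langle Y_i-m,Y_i-u\rangle+\mathbb E\sum_iG_i\langle\nabla H(Y_i),Y_i-u\rangle=n\sigma^2. \tag{8}
$$

The two sums correspond to the two branches of the routine. By Jensen's inequality for the recentering branch,
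$$
\tfrac12\mathbb E\|\tilde m-u\|^2-\tfrac12\|m-u\|^2
\le\tfrac12\mathbb E\sum_iw_i^2\big(\|Y_i-u\|^2-\|m-u\|^2\big)
\le\mathbb E\sum_iw_i^2\langle Y_i-m,Y_i-u\rangle .
$$
With (8), this gives
$$
\tfrac12\mathbb E\|\tilde m-u\|^2+\mathbb E\sum_iG_i\langle\nabla H(Y_i),Y_i-u\rangle\le\tfrac12\|m-u\|^2+n\sigma^2. \tag{9}
$$
Convexity of $f$ implies $\langle\nabla H(y),y-u\rangle\ge\Gamma_u(y)$. Hence
$$
\tfrac12\mathbb E\|\tilde m-u\|^2+\mathbb E\sum_iG_i\Gamma_u(Y_i)\le\tfrac12\|m-u\|^2+n\sigma^2. \tag{10}
$$
Since $G\,\Gamma_u(x)\le\sum_iG_i\Gamma_u(Y_i)$, inequality (6) follows.

For (7), apply the subgradient inequality for $H$ at $Y_i$ to the point of $B(c,r)$ that maximizes $\langle\nabla H(Y_i),\cdot\rangle$. This yields
$$
\langle\nabla H(Y_i),Y_i-c\rangle\ge r\|\nabla H(Y_i)\|-D.
$$
Also $G_i\|\nabla H(Y_i)\|\ge\sigma^2\|\nabla_iw_i\|-G_i\sigma Z$, and $r\sigma Z\le D+\frac12\sigma^2Z^2$. Insert these bounds into (9) with $u=c$ and apply Lemma 7.

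**General $f$.** For integers $\ell\ge\|z-\pi\|/t$, define the convex Lipschitz function
$$
f_\ell(y)=\inf_v\{f(v)+\ell\|v-y\|\}+\ell^2(\gamma(y)-1)_+ .
$$
Then $f_\ell\uparrow f$ pointwise, and
$$
f_\ell(y)\ge f(\pi)+t^{-1}\langle z-\pi,y-\pi\rangle, \tag{11}
$$
with equality at $y=\pi$. Replacing $f$ by $f_\ell$ therefore preserves $\min H$ and does not increase $D$.

Almost surely no sample lies on the boundary of $\operatorname{dom}f$, and the infeasible samples have distinct gauges, all greater than one. At such a sample, $f_\ell(Y_i)=\ell^2(\gamma(Y_i)-1)+O(\ell)$. The weights for $f_\ell$ thus converge almost surely to those prescribed for $f$.

Inequality (7) passes to the limit by dominated convergence. In (10), first replace $f_\ell(u)$ by the larger value $f(u)$. Then apply Fatou's lemma, which is justified by (11), with the convention $0\cdot\infty=0$. This proves (10), and hence (6), for $f$. ∎

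**Proof of Theorem 1.** Let $\mathcal F_j$ be the history of the first $j$ batches, including the stopping decisions. In this appendix and the next, $m_j$ is the center of batch $j$, frozen after the routine stops. Let $\bar G_j$ be the conditional stopping probability of batch $j$. Both $m_j$ and the event $\{\tau\ge j\}$ are $\mathcal F_{j-1}$-measurable.

The routine stops at most once, so $\mathbb E[\sum_{i=j}^{\tau}\bar G_i\mid\mathcal F_{j-1}]\le1$. Sum (7) over $j\le i\le\min(\tau,J)$ and let $J\to\infty$. Since $\sum_i\sigma_i^2=t\delta$, we obtain
$$
\mathbb E\Big[\sum_{i=j}^\tau\sigma_i\,\Big|\,\mathcal F_{j-1}\Big]\le S_j:=12\sqrt{t\delta}+\frac{\frac12\|m_j-c\|^2+2D+C\kappa t\delta}{c_1r\sqrt{\log N}}. \tag{12}
$$
As $\sum_i\sigma_i=\infty$, taking $j=1$ shows that $\tau<\infty$ almost surely. Only feasible samples have $G_i>0$, so $x\in\operatorname{dom}f$.

Next sum (6) over the first $\min(\tau,J)$ batches. Since $\Gamma_u$ is bounded below, Fatou's lemma gives (3) as $J\to\infty$.

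Finally, $x$ is a convex combination of the last batch, whose center is $m^+$. Hence $\mathbb E\|x-m^+\|^2\le\sum_j\sigma_j^2\,\mathbb EZ^2\le Nnt\delta$. ∎

## Appendix B. Proofs of the Sampling Bounds

**Proof of Theorem 2.** We bound first the centers, then the sum of the sampling scales, and finally $\tau$.

*Step 1: the centers.* Let $U_j=\|m_j-\pi\|^2$. Inequality (6) with $u=\pi$ gives
$$
\mathbb E[U_{j+1}\mid\mathcal F_{j-1}]\le U_j+2n\sigma_j^2.
$$
Also $|U_{j+1}-U_j|\le2\sigma_jZ_j\sqrt{U_j}+\sigma_j^2Z_j^2$, where $Z_j$ is a copy of $Z$ independent of $\mathcal F_{j-1}$. Put $U^*=\max_{j\le J}U_j$. Apply the Burkholder–Davis–Gundy and Minkowski inequalities to the martingale part of $U_j$:
$$
\begin{aligned}
\|U^*\|_{L^4}&\le U_1+2nt\delta+C\Big(\sum_{j<J}\|U_{j+1}-U_j\|_{L^4}^2\Big)^{1/2}\\
&\le U_1+C\kappa t\delta+C\sqrt{\kappa t\delta\,\|U^*\|_{L^4}} .
\end{aligned}
$$
Thus $\|U^*\|_{L^4}\le C(U_1+\kappa t\delta)$, uniformly in $J$. Using $\|c-\pi\|^2\le2D$, we conclude that $S^*=\sup_jS_j$ satisfies $\|S^*\|_{L^4}\le C\sqrt{t\delta M}$.

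*Step 2: the sampling scales.* We use the classical Garsia–Neveu argument. Let $\Lambda_j=\sum_{i\le\min(j,\tau)}\sigma_i$, which is $\mathcal F_{j-1}$-measurable. Convexity and summation by parts give
$$
\Lambda_J^4\le4\sum_{j\le J}\Lambda_j^3(\Lambda_j-\Lambda_{j-1})
=4\sum_{j\le J}(\Lambda_j^3-\Lambda_{j-1}^3)(\Lambda_J-\Lambda_{j-1}).
$$
By (12), $\mathbb E\Lambda_J^4\le4\,\mathbb E[S^*\Lambda_J^3]$. Hölder's inequality and $J\to\infty$ yield $\|\Lambda_\infty\|_{L^4}\le4\|S^*\|_{L^4}$. Therefore $X=\Lambda_\infty^2/(t\delta)$ satisfies $\|X\|_{L^2}\le CM$.

*Step 3: the number of batches.* The $\sigma_j$ decrease, so
$$
X\ge\tau^2a_\tau=\frac{a\,\tau}{\log^2(\tau+1)}.
$$
It follows that $\tau\le CX\log^2(e^3+X)$. By the Cauchy–Schwarz inequality and the concavity of $x\mapsto\log^4(e^3+x)$ on $[0,\infty)$, we get $\mathbb E\tau\le CM\log^2(1+M)$.

If $f$ is $L$-Lipschitz, choose $c=z$ and $r=tL+\|m-z\|+\sqrt{\kappa t\delta}$. Then $D\le tLr+\frac12r^2+\frac12t^2L^2\le2r^2$. Hence $\|m-c\|^2+D+\kappa t\delta\le3r^2$, which gives (4) up to an absolute constant. ∎

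**Proof of Theorem 3.** Let $e_1$ be the first coordinate vector. Inequality (3) at $u=0$ shows that both outputs are square integrable. For $f(y)=Ly_1$ and $m=z$, the expression
$$
\mathbb E\big[\Gamma_u(x)+\tfrac12\|m^+-u\|^2\big]-\tfrac12\|z-u\|^2
$$
is affine in $u$. It is bounded above, so its slope vanishes:
$$
\mathbb E(z-x)+\mathbb E(z-m^+)=tLe_1 .
$$
Write $\sigma_j^2=t\delta_j$. The displacement along $-e_1$ in batch $j$ is at most $\sigma_j$ times the maximum of zero and $N$ standard Gaussians. That maximum has mean at most $\sqrt{2\log(N+1)}$. Consequently,
$$
tL\le2\sqrt{2\log(N+1)}\;\mathbb E\sum_{j\le\tau}\sigma_j\le2\sqrt{2\log(N+1)\,t\delta\,\mathbb E\tau},
$$
where the last step is the Cauchy–Schwarz inequality. Rearranging proves the claim. ∎

**Lemma 9 (Infeasible Batches).** *Let $B(c_0,r_0)\subset\operatorname{dom}f$. For a batch with center $m$ and scale $\sigma$, the expected number of extra evaluations needed in step 2 of the routine is at most*
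$$
CN\log\!\big(Nn\,(1+\|m-c_0\|/\sigma)(1+\sigma/r_0)\big).
$$

*Proof.* Suppose all samples are infeasible, and put $\lambda_i=1/\gamma(Y_i)$. Almost surely $r_0/\|Y_i-c_0\|\le\lambda_i<1$. We seek the largest $\lambda_i$ by bisection on $[0,1]$.

At the midpoint $\lambda$, test $c_0+\lambda(Y_i-c_0)$ for each remaining candidate. If some of these points are feasible, keep those candidates and the upper half of the interval. Otherwise keep the lower half. One candidate remains after at most $1+\log_2(1/\min_{i\ne j}|\lambda_i-\lambda_j|)$ rounds. Moreover,
$$
|\lambda_i-\lambda_j|\ge\frac{r_0}{\max_l\|Y_l-c_0\|}\,\big|\log\gamma(Y_i)-\log\gamma(Y_j)\big| .
$$

By Pinsker's inequality, dilating $Y_i-c_0$ by $e^\epsilon$, for small $\epsilon>0$, changes its law by at most $b\epsilon$ in total variation, where $b=C(\sqrt n+\|m-c_0\|/\sigma)$. This dilation shifts $\log\gamma(Y_i)$ by $\epsilon$. The law of $\log\gamma(Y_i)$, restricted to $\mathbb R$, therefore has density at most $b$.

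The probability that two finite log-gauges lie within $\epsilon$ of each other is thus at most $N^2b\epsilon$. Integrate this tail bound, and apply Jensen's inequality with $\mathbb E\max_l\|Y_l-c_0\|\le\|m-c_0\|+\sigma\sqrt{Nn}$. This bounds the expected number of rounds by $C$ times the stated logarithm. Each round costs at most $N$ evaluations. ∎

## Appendix C. Convergence of Recentered Splitting

**Proof of Theorem 4.**

*Step 1: a supermartingale inequality.* Fix a primal–dual solution $(u,q)$. Put
$$
\rho_k=\frac{z_k-z_{k+1}}t,\qquad e_k=\nabla h(x_k)-\nabla h(u),\qquad\Delta_k=\Delta(x_k,y_k).
$$
If $\beta=0$, then $e_k=0$ and terms containing $\|e_k\|^2/\beta$ are read as zero. From (5),
$$
\rho_k=\frac{z_k-x_k}t+\nabla h(x_k)+A^\top p_{k+1},\qquad
y_k-Ax_k=-tA\rho_k+Q(p_k-p_{k+1}). \tag{13}
$$
The optimality conditions and the smoothness of $h$ give
$$
\Delta_k\ge\frac{\|e_k\|^2}{2\beta},\qquad h(x_k)-h(u)\le\langle\nabla h(x_k),x_k-u\rangle-\frac{\|e_k\|^2}{2\beta}.
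$$
Define the total violation of the two proximal inequalities by
$$
\Xi_k=\Big[f(x_k)-f(u)-\tfrac1t\langle z_k-x_k,x_k-u\rangle\Big]+\Big[g(y_k)-g(Au)-\langle p_{k+1},y_k-Au\rangle\Big].
$$
Using (13) and the identity $x_k-u-tA^\top(p_{k+1}-q)=z_{k+1}-\zeta+te_k$, we find
$$
\begin{aligned}
\Delta_k+\frac{\|e_k\|^2}{2\beta}
&\le\Xi_k+\langle\rho_k,x_k-u\rangle+\langle p_{k+1}-q,y_k-Ax_k\rangle\\
&=\Xi_k+\langle\rho_k,z_{k+1}-\zeta\rangle+\langle p_{k+1}-q,Q(p_k-p_{k+1})\rangle+t\langle\rho_k,e_k\rangle\\
&=\Xi_k+W_k-W_{k+1}-\tfrac t2\|\rho_k\|^2-\tfrac12\|p_{k+1}-p_k\|_Q^2+t\langle\rho_k,e_k\rangle,
\end{aligned}
$$
where $W_k=\frac1{2t}\|z_k-\zeta\|^2+\frac12\|p_k-q\|_Q^2$. By Young's inequality,
$$
t\langle\rho_k,e_k\rangle\le\theta\Big(\frac t2\|\rho_k\|^2+\frac{\|e_k\|^2}\beta\Big)
\le\theta\Big(\frac t2\|\rho_k\|^2+\Delta_k\Big)+\frac{\|e_k\|^2}{2\beta}.
$$

Let $\mathbb E_k$ denote expectation given the history before iteration $k$. Apply Theorem 1 to each call, conditionally on its inputs, with comparison points $u$ and $Au$. This gives
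$$
\mathbb E_k\Xi_k\le(V_k-W_k)-\mathbb E_k(V_{k+1}-W_{k+1})+(n+d)\delta_k .
$$
Combining the last three displays,
$$
\mathbb E_k\Big[V_{k+1}+(1-\theta)\big(\Delta_k+\tfrac t2\|\rho_k\|^2\big)+\tfrac12\|p_{k+1}-p_k\|_Q^2\Big]\le V_k+(n+d)\delta_k. \tag{14}
$$

*Step 2: the rates.* Summing (14) and using the convexity of $\Delta$ gives the first bound in (i), together with $\mathbb EV_K\le\mathcal E_K$. Summing (13) gives
$$
K(\bar y_K-A\bar x_K)=-A(z_0-z_K)+Q(p_0-p_K).
$$
The block matrix $[-\sqrt tA\ \ Q^{1/2}]$ has norm $s^{-1/2}$, because $tAA^\top+Q=s^{-1}I$. The right side therefore has norm at most $s^{-1/2}(\sqrt{2V_0}+\sqrt{2V_K})$. Taking expectations proves the second bound.

*Step 3: the calls become accurate.* Now suppose $\sum_k\delta_k<\infty$. By (14), both $\sum_k\mathbb E\|z_{k+1}-z_k\|^2$ and $\sum_k\mathbb E\|p_{k+1}-p_k\|_Q^2$ are finite.

Let $\pi_k=\operatorname{prox}_{tf}(z_k)$ and $\epsilon_k=\mathbb E\|m_k-\pi_k\|^2$. Theorem 1, applied conditionally with $u=\pi_k$, gives
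$$
\mathbb E\|x_k-\pi_k\|^2+\tfrac12\mathbb E\|m_{k+1}-\pi_k\|^2\le\tfrac12\epsilon_k+nt\delta_k,
\qquad \mathbb E\|x_k-m_{k+1}\|^2\le Nnt\delta_k. \tag{15}
$$
Since $\frac12\|m_{k+1}-\pi_k\|^2\le\|x_k-\pi_k\|^2+\|x_k-m_{k+1}\|^2$, it follows that
$$
\mathbb E\|m_{k+1}-\pi_k\|^2\le\tfrac12\epsilon_k+(N+1)nt\delta_k.
$$
The proximal operator is nonexpansive, so
$$
\epsilon_{k+1}\le\tfrac34\epsilon_k+\tfrac32(N+1)nt\delta_k+3\,\mathbb E\|z_{k+1}-z_k\|^2 .
$$
Thus $\sum_k\epsilon_k<\infty$, and (15) gives $\sum_k\mathbb E\|x_k-\pi_k\|^2<\infty$.

Consequently $\sum_k\mathbb E\|x_{k+1}-x_k\|^2<\infty$. By (5), $\sum_k\mathbb E\|v_{k+1}-v_k\|^2<\infty$ as well, so the same argument applies to the calls for $g$. Almost surely, therefore, all of
$$
x_k-\pi_k,\quad x_k-m_{k+1},\quad y_k-\operatorname{prox}_{g/s}(v_k),\quad y_k-m'_{k+1},\quad\rho_k,\quad y_k-Ax_k \tag{16}
$$
tend to zero.

*Step 4: convergence.* We finish with the stochastic Fejér argument of [18]. By (14), $V_k+(n+d)\sum_{j\ge k}\delta_j$ is a nonnegative supermartingale. Hence $V_k$ converges almost surely for each fixed primal–dual solution. The function $\sqrt{V_k}$ is Lipschitz in $(u,q)$, uniformly in $k$. Using a countable dense set of solutions, we obtain one event of probability one on which $V_k$ converges for every solution and all the sequences in (16) tend to zero.

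On this event $z_k$, $Qp_k$, $m_k$ and $m'_k$ are bounded, and hence so are $x_k$ and $v_k$. Take a subsequence along which $(z_k,v_k)\to(\bar z,\bar v)$. Along it,
$$
x_k\to\bar u=\operatorname{prox}_{tf}(\bar z),\qquad
y_k\to\operatorname{prox}_{g/s}(\bar v)=A\bar u,\qquad
p_{k+1}\to\bar q=s(\bar v-A\bar u)\in\partial g(A\bar u).
$$
Since $\rho_k\to0$, (13) gives $-\nabla h(\bar u)-A^\top\bar q=(\bar z-\bar u)/t\in\partial f(\bar u)$. Thus $(\bar u,\bar q)$ is a primal–dual solution, with $\zeta=\bar z$.

For this solution, $V_{k+1}\to0$ along the subsequence, and hence along the whole sequence. Therefore $z_k\to\bar z$ and $x_k\to\bar u$. ∎

## Appendix D. Total Cost and Acceleration

**Proof of Corollary 5.** The functions are finite, so the given minimizer $u$ belongs to a primal–dual solution, and $\|q\|\le L$. Hence $\|\zeta\|\le2R$, $V_0\le3LR$ and $\mathcal E_K\le5LR$. Also
$$
F(\bar x_K)-F(u)\le\Delta(\bar x_K,\bar y_K)+2L\|\bar x_K-\bar y_K\|.
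$$
By Theorem 4(i), the expectation is at most $(5+2\sqrt{40})LR/K\le18LR/K$.

For the cost, the maximal inequality for nonnegative supermartingales and (14) give $\max_{k\le K}V_k\le15LR/\alpha$ with probability at least $1-\alpha/3$. Theorem 1 gives $\sum_{k<K}\mathbb E\|x_k-m_{k+1}\|^2\le2R^2$. So with probability at least $1-\alpha/3$, every $\|x_k-m_{k+1}\|^2$ is at most $6R^2/\alpha$.

On both events, the query point and initial center of every call have norm at most $CR/\sqrt\alpha$. For any call whose inputs satisfy this bound, (4) gives $M\le CnK/\alpha$. The expected total cost of all such calls is therefore at most $C\alpha^{-1}nK^2\log^2(2nK/\alpha)$. Markov's inequality, with failure probability $\alpha/3$, completes the proof. ∎

**Proof of Theorem 6.** Put $E_k=F(\hat x_k)-F(u)$. Smoothness of $h$ and convexity of $f$ and $h$ give
$$
E_{k+1}\le(1-\lambda_k)E_k+\lambda_k\big[f(x_{k+1})-f(u)+\langle\nabla h(b_k),x_{k+1}-u\rangle\big]+\frac{\beta\lambda_k^2}2\|x_{k+1}-x_k\|^2,
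$$
where the first term is absent for $k=0$. Let $\Gamma_u^{(k)}$ be the function (2) for call $k$. Since $\lambda_k/t_k=\beta\lambda_k^2$, this inequality reads
$$
\frac{E_{k+1}}{\beta\lambda_k^2}\le\frac{(1-\lambda_k)E_k}{\beta\lambda_k^2}+\Gamma_u^{(k)}(x_{k+1})+\tfrac12\|x_k-u\|^2-\tfrac12\|x_{k+1}-u\|^2 .
$$
For $k\ge1$ we have $(1-\lambda_k)/\lambda_k^2\le1/\lambda_{k-1}^2$. Take expectations, apply (3), and sum over $k<K$. Both the iterate terms and the center terms telescope, leaving
$$
\frac{\mathbb EE_K}{\beta\lambda_{K-1}^2}\le\|x_0-u\|^2+n\sum_{k<K}t_k\delta_k.
$$
Since $\lambda_{K-1}=2/(K+1)$, this is the claim. ∎
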